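# Sharp Limits on the Funding of Transmission Rights in Steady-State Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markets with locational prices pay the holders of financial transmission rights out of congestion rent. If the network model is convex, the rent covers every portfolio of rights that the network could carry. Gas pipeline models are not convex, and the available guarantee, which follows from a star-shaped feasible set, says only that the rent is non-negative. We determine how far this guarantee can be strengthened. Consider steady-state Weymouth flow with uniform pressure limits, on networks of at most $m$ identical pipes in which at most $k\le m$ nodes may inject gas or host a compressor. We prove that the worst-case ratio of the payment owed on a feasible portfolio to the rent is $\Theta\big(k(1+\log^{3/4}(m/k))\big)$. The upper bound holds on every topology and at every Karush-Kuhn-Tucker point. The lower bound is attained on series-parallel networks without compressors, at a unique global optimum with unique prices. The result extends to unequal pipes, with $m$ replaced by the total resistance divided by the smallest one. In that form it holds for power-law flow of any degree $\gamma>1$, with exponent $(\gamma+1)/(2\gamma)$.

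## I. Introduction

A financial transmission right (FTR) pays its holder the difference between the prices at two network locations. The market administrator funds these payments from congestion rent. To remain solvent, it issues only portfolios of rights that the network could physically carry, a rule known as the simultaneous feasibility test. This rule guarantees full funding in Hogan's contract network [2], and more generally in convex pool markets [3]. When the test and the spot market use different linear network models, Trieschman and Amin [4] measure the mismatch by the ratio of the largest FTR payment to the rent. They also analyze the common practice of derating the network in the test.

Without convexity, funding can fail even if the two models agree, as Lesieutre and Hiskens showed for AC power flow [5]. The positive results for non-convex models concern a weaker property, namely that the rent is non-negative. This was shown for gas pipelines by Rudkevich and Zlotnik [6], and for AC networks in which no lower voltage limit binds by Ndrio, Winnicki and Bose [7]. Misra, Vuffray, Zlotnik and Rudkevich [1] recently traced both results to star-shapedness of the set of feasible injections. They verify this property for gas networks in which some pressure is allowed at every node, and they propose it as a basis for FTR mechanisms.

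A non-negative rent, however, is only certain to fund the empty portfolio. Convexity and star-shapedness of gas feasible sets are studied in [8], [9], and the effect of non-convexity on gas market equilibria in [10]. We are not aware of a published bound on the fraction of a feasible portfolio that the rent of a gas network must cover.

Here we find the worst-case order of this fraction for steady-state flow with uniform pressure limits. With one entry, no compressors and at most $m$ identical Weymouth pipes, it is $\log^{-3/4}m$. Thus the gas theorem of [1] improves to a guarantee that loses only a power of a logarithm, and no constant fraction can be guaranteed. Allowing $k$ entries or compressor sites costs a further factor of order $k$ and replaces $m$ by $m/k$ in the logarithm. For non-uniform limits, we show that a single common pressure guarantees no positive fraction, while a common interval of pressures does.

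The upper bound uses the Caccioppoli inequality of nonlinear potential theory [11] and a decomposition of the multipliers into paths. Related path and logarithmic estimates for network currents appear in [12], [13]. The lower bound builds on the fact that a bounded martingale with $L$ steps can have expected variation of order $\sqrt L$ [14]. We couple such a process with a second walk that exploits the curvature of the flow law.

Section II sets up the market and proves the funding guarantee. Section III constructs networks that attain it. Section IV derives the sharp order, treats identical gas pipes, and examines the common pressure assumption. Section V discusses the consequences for market design.

## II. General Model and Funding Guarantee

We use the steady-state pipeline market of [1], with a general exponent in the flow law. Throughout,
$$\gamma>1,\qquad \rho=\frac{\gamma+1}{2\gamma},\qquad [z]^\gamma=z|z|^{\gamma-1}.$$
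The Weymouth equation is the case $\gamma=2$, for which $\rho=3/4$.

### A. Pipeline Market Model

The network is a connected graph with nodes $\mathcal N$ and pipes $\mathcal E$. Pipe $e=(i,j)$ has resistance $\beta_e>0$ and flow $\phi_e$. The pipes in $\mathcal C\subseteq\mathcal E$ have a compressor at the inlet. We write $e^+=j$ for the outlet of $e$. The inlet $e^-$ is the node $i$ if $e\notin\mathcal C$, and is a separate discharge point otherwise. Let $\mathcal V$ consist of all nodes and discharge points, and let $\pi_v$ be the squared pressure at $v\in\mathcal V$. The feasible set $\mathcal S$ consists of the states $(x,\phi,\pi,\alpha)$ with
$$x_i=\sum_{e=(i,j)}\phi_e-\sum_{e=(j,i)}\phi_e,\qquad i\in\mathcal N,\tag{1a}$$
$$\pi_{e^-}-\pi_{e^+}=\beta_e[\phi_e]^\gamma,\qquad e\in\mathcal E,\tag{1b}$$
$$\pi_{e^-}=\alpha_e\pi_i,\quad 1\le\alpha_e\le\overline\alpha_e,\qquad e=(i,j)\in\mathcal C,\tag{1c}$$
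$$\underline\pi_v\le\pi_v\le\overline\pi_v,\qquad v\in\mathcal V,\tag{1d}$$
where all $\underline\pi_v>0$. The market is cleared by solving
$$\min\ c(q)+\sum_{e\in\mathcal C}c_e(\alpha_e)\quad\text{s.t.}\quad x=q-d,\quad \underline q\le q\le\overline q,\quad (x,\phi,\pi,\alpha)\in\mathcal S.\tag{2}$$
Here $d$ is the vector of fixed withdrawals. At a node without a bid, $q_i$ is the constant $0$. The costs are continuously differentiable, and each $c_e$ is non-decreasing. The prices $\lambda$ are the multipliers of $x=q-d$, and the congestion rent is
$$\mathcal R=-\lambda^Tx.$$

Gas may enter the network at a set $\mathcal I\subseteq\mathcal N$ of *entries*. A state in $\mathcal S$ is *admissible* if $x_i\le0$ for all $i\notin\mathcal I$. The choice $\mathcal I=\mathcal N$ imposes no restriction. A node is *active* if it is an entry or the site of a compressor. The *size* of the network is
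$$\sum_{e}\beta_e\Big/\min_e\beta_e ,$$
which equals the number of pipes when the pipes are identical.

### B. Funding of Transmission Rights

A right for a quantity $z$ from $i$ to $j$ pays $z(\lambda_j-\lambda_i)$. A portfolio with net injection vector $\tilde x$ is therefore owed
$$\mathcal P=-\lambda^T\tilde x.$$
The portfolio is *simultaneously feasible* if $\tilde x$ belongs to an admissible state $(\tilde x,\psi,\tilde\pi,\tilde\alpha)$. Our guarantee needs two conditions.

**Condition 1.** The pressure ranges share an interval of positive length. We then set
$$\omega=\frac{\max_v\overline\pi_v-\min_v\underline\pi_v}{\min_v\overline\pi_v-\max_v\underline\pi_v}\in[1,\infty).$$

The limits are *uniform* if they are the same at all points of $\mathcal V$, which means $\omega=1$. Assumption 1 of [1] asks only for a shared point, and Theorem 4 shows that this is not enough.

**Condition 2.** The dispatch $(x,\phi,\pi,\alpha)$ is admissible and, together with $\lambda$, satisfies the Karush-Kuhn-Tucker (KKT) conditions of (2).

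Condition 2 holds at every admissible local optimum that satisfies a constraint qualification.

A change of units multiplies $\mathcal P$ and $\mathcal R$ by the same factor. In this section we may therefore assume
$$\max_v\overline\pi_v-\min_v\underline\pi_v=1,\qquad \min_e\beta_e=1.\tag{3}$$
After $x$ is eliminated by (1a), the terms of the Lagrangian that involve $\phi$ or $\pi$ are
$$\sum_{e=(i,j)}(\lambda_i-\lambda_j)\phi_e+\frac1\gamma\Big\{\sum_e\eta_e\big(\beta_e[\phi_e]^\gamma-\pi_{e^-}+\pi_{e^+}\big)+\sum_{e=(i,j)\in\mathcal C}\zeta_e(\pi_{e^-}-\alpha_e\pi_i)+\sum_v\big(\overline\mu_v(\pi_v-\overline\pi_v)+\underline\mu_v(\underline\pi_v-\pi_v)\big)\Big\},$$
with $\overline\mu,\underline\mu\ge0$. Stationarity in $\phi$ and $\pi$ reads
$$\lambda_j-\lambda_i=\beta_e|\phi_e|^{\gamma-1}\eta_e,\qquad e=(i,j),\tag{4}$$
$$\sum_{e^-=v}\eta_e-\sum_{e^+=v}\eta_e=\overline\mu_v-\underline\mu_v+z_v,\qquad v\in\mathcal V.\tag{5}$$
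Here $z_v=\zeta_e$ at the discharge point of $e$, and $z_i=-\sum_{e=(i,j)\in\mathcal C}\alpha_e\zeta_e$ at a node $i$. If $\alpha_e>1$, the lower limit on $\alpha_e$ is slack, and stationarity in $\alpha_e$ gives $\zeta_e\pi_i\ge\gamma c_e'(\alpha_e)\ge0$. Hence in all cases
$$(\alpha_e-1)\zeta_e\ge0.\tag{6}$$

Write $\ell_e=|\lambda_j-\lambda_i|$ and $W=\sum_v\overline\mu_v$. The multipliers $\eta$ form a flow whose total strength is controlled by the rent.

**Lemma 1.** *Under Conditions 1 and 2 and normalization (3), we have $W\le\omega\mathcal R$. Moreover, there are paths $\Pi$ with weights $w_\Pi>0$ and $\sum_\Pi w_\Pi\le W$ such that:*

*(i) each path uses only pipes with $\eta_e\ne0$ and follows the direction of $\eta_e$, so that the price is non-decreasing along it;*

*(ii) $|\eta_e|=\sum_{\Pi\ni e}w_\Pi$ whenever $\ell_e>0$.*

*Proof.* By (1a), (4) and (1b),
$$\mathcal R=\sum_{e=(i,j)}(\lambda_j-\lambda_i)\phi_e=\sum_e\eta_e(\pi_{e^-}-\pi_{e^+}).$$
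Multiply (5) by $\pi_v$ and sum over $v$. Since $\sum_v\pi_vz_v=0$ by (1c), complementary slackness gives
$$\mathcal R=\sum_v(\overline\pi_v\overline\mu_v-\underline\pi_v\underline\mu_v).$$
Summing (5) itself gives $W-\sum_v\underline\mu_v=\sum_{e\in\mathcal C}(\alpha_e-1)\zeta_e\ge0$. Therefore
$$\mathcal R\ge\big(\min_v\overline\pi_v-\max_v\underline\pi_v\big)W=W/\omega.$$

Now regard $\eta$ as a flow on $(\mathcal N,\mathcal E)$. Sum (5) over a node and its discharge points, and use (6). The net outflow of $\eta$ at the node is at most the sum of $\overline\mu_v$ over these points. The positive net outflows thus total at most $W$.

By the flow decomposition theorem [15], $\eta$ is a sum of path flows and cycle flows that follow its direction, and the path weights total the sum of the positive net outflows. By (4), the price is non-decreasing in the direction of $\eta$. It is therefore constant on each cycle, so no cycle uses a pipe with $\ell_e>0$. ∎

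We can now state the funding guarantee.

**Theorem 1 (Funding Guarantee).** *Let $k\ge1$ be an integer and let $M\ge k$. Suppose that the network has at most $k$ active nodes and size at most $M$, and that Conditions 1 and 2 hold. Then every simultaneously feasible portfolio satisfies*
$$\mathcal P\le 8\,\omega\,k\,\Big(1+\ln^{\rho}\frac Mk\Big)\,\mathcal R.\tag{7}$$

*Proof.* Assume (3), and let $\psi$ be the flow of the portfolio. We will bound
$$A=\sum_e\ell_e|\psi_e|\ \ge\ \mathcal P.$$
If $W=0$, Lemma 1 gives $\ell_e=0$ for all $e$, and (7) is immediate. So let $W>0$.

Every pressure difference is at most $1$. Hence $|\phi_e|$ and $|\psi_e|$ are at most $\beta_e^{-1/\gamma}\le1$. With (4) and Lemma 1, this gives
$$\ell_e|\psi_e|\le|\eta_e|,\qquad \ell_e\le W\beta_e.\tag{8}$$

Measure all flows on each pipe in a direction for which $\eta_e\ge0$, and identify the pipe with the interval $0\le\xi\le\beta_e$. Put
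$$p=\pi-\min_v\underline\pi_v,\qquad \tilde p=\tilde\pi-\min_v\underline\pi_v.$$
Both take values in $[0,1]$. Interpolate $\lambda$, $p$ and $\tilde p$ linearly along each pipe. At a discharge point, use the discharge pressure and the price of the compressor's node. With a dot for $d/d\xi$,
$$\dot\lambda=\eta|\phi|^{\gamma-1},\qquad \dot p=-[\phi]^\gamma,\qquad \dot{\tilde p}=-[\psi]^\gamma.\tag{9}$$
The symbol $\int$ without a differential means $\sum_e\int_0^{\beta_e}d\xi$. In particular, $A=\int|\psi|\dot\lambda$.

*Step 1: a weight that vanishes at active nodes.* By (8) and connectivity, all prices lie in an interval $I$ of length $WM$. Divide $I$ into $k$ equal parts. Let $Z$ consist of the centers of these parts and the prices at the active nodes, so that $|Z|\le2k$. Define
$$g(y)=\operatorname{dist}(y,Z),\qquad f=g\circ\lambda,\qquad H_1=\frac{WM}{2k},\qquad H_0=\frac{Wk}{2M}.$$
Then $g\le H_1$ on $I$. The points of $Z$ and the midpoints between consecutive ones cut the real line into at most $4k$ open intervals, which we call *bands*. On each band, $g'$ is constant and equal to $\pm1$.

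*Step 2: weighted dissipation.* Since $f$ vanishes at entries and compressor sites, admissibility gives
$$\int\psi\,\frac{d}{d\xi}(f\tilde p)=-\sum_{i\in\mathcal N}f_i\,\tilde p_i\,\tilde x_i\ge0.$$
Expanding the derivative by (9), and using $|\dot f|\le\dot\lambda$, we obtain
$$\int f|\psi|^{\gamma+1}\le\int\psi\dot f\tilde p\le A.\tag{10}$$

The first inequality also holds for the dispatch. There $\phi\dot\lambda=-\eta\dot p$ by (9), so Lemma 1 gives
$$\int f|\phi|^{\gamma+1}\le\int\phi\dot fp=-\sum_\Pi w_\Pi\sum_{e\in\Pi,\ \ell_e>0}\int_0^{\beta_e}g'(\lambda)\,p\,\dot p\,d\xi.$$
Fix a path and a band. The part of the path with prices in the band is connected, because the price is monotone. It contains no compressor site, so $p$ is continuous on it. A pipe of the path with $\ell_e=0$ has $\phi_e=0$ by (4), so $p$ is constant on that pipe. The integral of $p\dot p$ over this part of the path is therefore a difference of two values of $p^2/2$, and has absolute value at most $1/2$. Summing over bands and paths gives
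$$\int f|\phi|^{\gamma+1}\le2kW.\tag{11}$$

*Step 3: a logarithmic estimate.* Along each path, use the price as the variable of integration. Each band contributes at most $\ln(H_1/H_0)=2\ln(M/k)$, so
$$\int_{\{f\ge H_0\}}\frac{\eta\dot\lambda}{f}\le W\int_{\{y\in I:\ g(y)\ge H_0\}}\frac{dy}{g(y)}\le8kW\ln\frac Mk.\tag{12}$$

*Step 4: the region where $f<H_0$.* Consider first the pipes whose open price interval contains a point of $Z$. Each path uses at most $2k$ of them. By (8) and Lemma 1, these pipes contribute at most $2kW$ to $A$.

On any other pipe, the prices with $g<H_0$ form a set of length at most $2H_0$. There are at most $M$ pipes, and $|\psi_e|\le1$. Hence
$$\int_{\{f<H_0\}}|\psi|\dot\lambda\le2kW+2MH_0=3kW.\tag{13}$$

*Step 5: conclusion.* Wherever $f>0$, equation (9) gives the identity
$$|\psi|\dot\lambda=\big(f|\psi|^{\gamma+1}\big)^{\frac1{\gamma+1}}\big(f|\phi|^{\gamma+1}\big)^{\frac{\gamma-1}{2(\gamma+1)}}\Big(\frac{\eta\dot\lambda}{f}\Big)^{\frac12}.$$
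The three exponents sum to $1$. Hölder's inequality and (10)–(13) yield
$$A\le3kW+A^{\frac1{\gamma+1}}B,\qquad B=(2kW)^{\frac{\gamma-1}{2(\gamma+1)}}\Big(8kW\ln\frac Mk\Big)^{\frac12}.$$
By Young's inequality, $A^{1/(\gamma+1)}B\le\big(A+\gamma B^{(\gamma+1)/\gamma}\big)/(\gamma+1)$. Rearranging,
$$A\le\frac{3(\gamma+1)}{\gamma}\,kW+2^{2+1/\gamma}\,kW\ln^\rho\frac Mk .$$
Both coefficients are below $8$, and $W\le\omega\mathcal R$. This proves (7). ∎

Theorem 1 places no restriction on the topology or on the bid cost $c(q)$. It also does not require the dispatch to be a global optimum.

## III. Networks That Attain the Bound

We now show that the dependence on $k$ and $M$ in (7) cannot be improved. The method is to choose the multipliers and pressures first, and then to solve for the resistances. Write $\sigma(b)=\operatorname{sgn}(b)|b|^{1/\gamma}$.

### A. Markets with Prescribed Prices

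Take a connected directed graph with distinct nodes $s$ and $t$, and with the following data.

- A unit flow $\eta$ from $s$ to $t$, positive on every arc.
- Prices with $\ell_e=\lambda_j-\lambda_i>0$ on every arc $e=(i,j)$.
- Numbers $u_v$ with $u_s=0$, $0<u_t\le1$, and $0<u_v<1$ at all other nodes, such that $a_e=u_j-u_i\ne0$ on every arc.
- Numbers $\tilde u_v\in[0,1]$ with $\tilde u_t\le u_t$. We put $b_e=\tilde u_j-\tilde u_i$.

Turn each arc into a pipe without a compressor, with resistance
$$\beta_e=\frac{\ell_e^{\gamma}}{\eta_e^{\gamma}\,|a_e|^{\gamma-1}}.\tag{14}$$
Let the pressure range be $[2-u_t,2]$ at $t$ and $[1,2]$ elsewhere. The limits are uniform when $u_t=1$.

**Lemma 2.** *The pressures $\pi=2-u$ and $\tilde\pi=2-\tilde u$ define states in $\mathcal S$, with flows*
$$\phi_e=\frac{\eta_e}{\ell_e}\,a_e,\qquad \psi_e=\frac{\eta_e}{\ell_e}\,|a_e|^{1-1/\gamma}\sigma(b_e).\tag{15}$$
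*There is a market (2) with linear costs for which the first state is the unique global optimum, the linear independence constraint qualification (LICQ) holds there, and $\lambda$ is the unique price vector. For these two states,*
$$\mathcal R=u_t,\qquad \mathcal P=\sum_e\eta_e|a_e|^{1-1/\gamma}\sigma(b_e).\tag{16}$$

*Proof.* Substituting (14) in (1b) gives (15). Then $\mathcal R=\sum_e\ell_e\phi_e=\sum_e\eta_ea_e=u_t-u_s$ and $\mathcal P=\sum_e\ell_e\psi_e$, which is (16).

Let $x$ be the injections of the first state. At each node $v\ne s,t$, place no bid and set $d_v=-x_v$. Set $d_s=d_t=0$ and $c(q)=\lambda_sq_s+\lambda_tq_t$. Choose nomination intervals that contain $x_s$ and $x_t$ in their interiors.

Any feasible state $(x',\phi',\pi')$ of this market has $x'_s=x_s+z$ and $x'_t=x_t-z$ for some $z$. Its cost differs from that of the first state by $-z(\lambda_t-\lambda_s)$, and $\lambda_t>\lambda_s$. The usual monotonicity argument for dissipative networks (see [16]) applies. By (1a) and (1b),
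$$z\big[(\pi'_s-\pi'_t)-(\pi_s-\pi_t)\big]=\sum_e\beta_e(\phi'_e-\phi_e)\big([\phi'_e]^\gamma-[\phi_e]^\gamma\big).$$
The right side is positive unless $\phi'=\phi$. The bracket on the left is non-positive, because $\pi_s$ is at its upper limit and $\pi_t$ is at its lower limit. So $z\ge0$ forces $\phi'=\phi$ and $z=0$. Then $\pi'-\pi$ is constant, and the same two limits force $\pi'=\pi$. The first state is thus the unique global optimum.

Equations (4) and (5) hold with $\overline\mu_s=\underline\mu_t=1$ and all other pressure-limit multipliers zero. Stationarity in $q_s$ and $q_t$ holds by the choice of $c$.

For the LICQ, consider a vanishing linear combination of the gradients of the active constraints. Its coefficients satisfy (4) and (5), and its price coefficients vanish at $s$ and $t$. No pressure limit is active at another node, and all $\phi_e\neq0$. The price coefficients are therefore harmonic away from $\{s,t\}$ for the positive weights $1/(\beta_e|\phi_e|^{\gamma-1})$. They vanish by the maximum principle. By (4) and (5), so do the remaining coefficients. The LICQ holds, and the multipliers are unique. ∎

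### B. A Series-Parallel Construction

It remains to choose data that make $\mathcal P$ large while both states withdraw gas at all nodes but the entries. We obtain them from two independent random walks.

**Theorem 2 (Lower Bound).** *For each $\gamma>1$ there are constants $c_0>0$ and $C_0\ge3$ with the following property. For every integer $k\ge1$ and every $M\ge C_0k$, there is a series-parallel network of size at most $M$, with uniform limits, $k$ entries and no compressors, and a market on it with linear costs, such that:*

*(i) the global optimum is unique and admissible, satisfies the LICQ, and has unique positive prices and $\mathcal R>0$;*

*(ii) some simultaneously feasible portfolio has $\mathcal P\ge c_0\,k\ln^\rho(M/k)\,\mathcal R$.*

*Proof.* Since $2^{1/\gamma}<2$, we can choose $r\in(1,2)$ and a rational $\theta\in(0,1)$ with
$$(r+r^2)^{1/\gamma}<\frac{\theta}{1-\theta}<2.$$
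Because $(r^2-1)/(1-1/r)=r+r^2$, these inequalities say that the two numbers
$$\kappa=\theta(1-1/r)^{1/\gamma}-(1-\theta)(r^2-1)^{1/\gamma},\qquad \delta=2-3\theta$$
are positive. Also $\delta<1$. Fix an integer $\Lambda\ge2$ with $\Lambda\kappa\ge(r-1)^{1/\gamma}$. For $\gamma=2$, one may take $r=5/4$, $\theta=7/11$ and $\Lambda=43$. For an integer $n\ge1$, to be chosen at the end, put
$$L=n^2,\qquad \epsilon=\frac1{16n}.$$

*Step 1: the walk for the dispatch.* Let $a_1=\epsilon$. For $\tau\ge1$, let $a_{\tau+1}=a_\tau$ with probability $(1+1/\Lambda)/2$, and let $a_{\tau+1}=-a_\tau$ otherwise. Writing $\mathbb E_\tau$ for expectation given the history up to time $\tau$, we have
$$\Lambda\,\mathbb E_\tau a_{\tau+1}=a_\tau.\tag{17}$$
Put $X_\tau=a_1+\dots+a_\tau$ and $u_\tau=\frac12-X_\tau$. Let $T$ be the first time at which $|X_\tau|=\frac14$ or $\tau=L$. Since $\frac14$ is a multiple of $\epsilon$, we have $u_\tau\in[\frac14,\frac34]$ for $\tau\le T$.

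By (17), $Y_\tau=X_\tau+a_\tau/(\Lambda-1)$ is a martingale for $\tau\ge1$. It has $|Y_1|\le2\epsilon$, and its increments have variance $\epsilon^2(\Lambda+1)/(\Lambda-1)\le3\epsilon^2$. Hence $\mathbb EY_L^2\le4L\epsilon^2=1/64$.

When $|X_\tau|$ first reaches $\frac14$, the step $a_\tau$ has the sign of $X_\tau$, so $|Y_\tau|\ge\frac14$. Doob's maximal inequality bounds the probability of this event by $16\,\mathbb EY_L^2\le\frac14$. Thus
$$\Pr(T>\tau)\ge\tfrac34\qquad(0\le\tau<L).\tag{18}$$

*Step 2: the walk for the portfolio.* Independently, run a chain on the non-negative integers from $h_0=0$. From a state $h\le1$ it moves to $h+1$. From a state $h\ge2$ it moves to $h+1$ with probability $\theta$, and to $h-2$ otherwise. Put
$$\tilde u_\tau=r^{-h_\tau},\qquad b_{\tau+1}=\tilde u_\tau-\tilde u_{\tau+1}.$$
The step $b_{\tau+1}$ equals either $(1-1/r)\tilde u_\tau$ or $-(r^2-1)\tilde u_\tau$. Consequently
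$$\mathbb E_\tau\sigma(b_{\tau+1})\ge\kappa\,\tilde u_\tau^{1/\gamma}\quad(\tau\ge0),\qquad b_\tau\le(r-1)\tilde u_\tau\quad(\tau\ge1).\tag{19}$$
By the choice of $\Lambda$,
$$\Lambda\,\mathbb E_\tau\sigma(b_{\tau+1})\ge\sigma(b_\tau)\qquad(\tau\ge1).\tag{20}$$

Let $N=\sum_{\tau=0}^{L-1}\Pr(h_\tau\le1)$. The drift of $h$ is $1$ on $\{0,1\}$ and $-\delta$ elsewhere. So $0\le\mathbb Eh_L=N-\delta(L-N)$, and therefore
$$N\ge\delta L/2.\tag{21}$$

The nonlinearity of the flow law enters here. The walk $\tilde u$ keeps returning to values near $1$, and yet $\sigma$ of its decrement always has positive conditional mean.

*Step 3: the network.* Form the tree whose nodes are the joint histories $(a_1,h_1,\dots,a_\tau,h_\tau)$ of positive probability with $0\le\tau\le T$. Its root is the empty history, and its leaves are the histories stopped at time $T$. A node of depth $\tau$ carries the labels $u_\tau$ and $\tilde u_\tau$.

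Take $k$ copies of this tree, with roots $o_1,\dots,o_k$, and add nodes $s_0,\dots,s_k$. Set $t=s_0$, $s=s_k$ and $\mathcal I=\{s_1,\dots,s_k\}$. Block $i$ has three kinds of arcs.

- A *tree arc* leads from each non-root node of the $i$th tree to its parent. Its flow $\eta$ is the probability of that node.
- A *supply arc* leads from $s_i$ to each leaf of the $i$th tree. Its flow $\eta$ is the probability of the leaf.
- A *link* leads from $o_i$ to $s_{i-1}$, with $\eta=1$.

Then $\eta$ is a unit flow from $s$ to $t$. A tree whose leaves are joined to a common terminal is series-parallel, so the whole graph is series-parallel.

Label the added nodes by
$$u_{s_0}=1,\qquad u_{s_i}=\tfrac18\ \ (0<i<k),\qquad u_{s_k}=0,\qquad \tilde u_{s_0}=1,\qquad \tilde u_{s_i}=0\ \ (i\ge1).$$
Set $\lambda_{s_k}=1$. Give a node of depth $\tau$ in block $i$ the price $\lambda_{s_i}+\Lambda^{L-\tau}$, and set $\lambda_{s_{i-1}}=\lambda_{o_i}+8n\Lambda^L$. The resulting arc data are as follows.

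| Arc | $\ell_e$ | $a_e$ | $b_e$ |
|---|---|---|---|
| tree arc from depth $\tau$ | $(\Lambda-1)\Lambda^{L-\tau}$ | $a_\tau=\pm\epsilon$ | $b_\tau$ |
| supply arc to depth $\tau$ | $\Lambda^{L-\tau}$ | in $[\frac18,\frac34]$ | $\tilde u_\tau$ |
| link | $8n\Lambda^L$ | $\frac12$ or $-\frac38$ | $0$ or $-1$ |

Lemma 2 applies, with uniform limits and $\mathcal R=1$.

*Step 4: both states are admissible.* We check, using (15), that each node outside $\mathcal I$ receives at least as much gas as it sends on.

Consider a tree node of depth $\tau\ge1$ that is not a leaf. Let $e$ be the arc to its parent. The arcs from its children have price gap $\ell_e/\Lambda$. Its withdrawals in the two states are therefore
$$\frac{\eta_e}{\ell_e}\big(\Lambda\,\mathbb E_\tau a_{\tau+1}-a_\tau\big)\qquad\text{and}\qquad\frac{\eta_e}{\ell_e}\,\epsilon^{1-1/\gamma}\big(\Lambda\,\mathbb E_\tau\sigma(b_{\tau+1})-\sigma(b_\tau)\big).$$
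The first is zero by (17), and the second is non-negative by (20).

At a leaf, the supply arc and the tree arc have the same $\eta$, and the price gap of the supply arc is no larger. The supply arc has $a_e\ge\frac18>\epsilon$. It also has $b_e=\tilde u_\tau\ge\max(b_\tau,0)$, by (19) and $r<2$. So it carries at least as much gas as the tree arc in both states.

A root has a single child. In the dispatch, it receives $\epsilon/((\Lambda-1)\Lambda^{L-1})>\epsilon/\Lambda^L$ from that child, and it sends at most $\frac12/(8n\Lambda^L)=\epsilon/\Lambda^L$ along the link. In the portfolio, it receives a positive flow and sends a non-positive one.

Finally, $t$ withdraws a positive amount in the dispatch and zero in the portfolio. Together with Lemma 2, this proves (i).

*Step 5: the payment.* In the sum (16), supply arcs contribute positive terms and each link contributes at least $-1$. By (19), the tree arcs of one block contribute
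$$\epsilon^{1-1/\gamma}\sum_{\tau=0}^{L-1}\mathbb E\big[\mathbf 1_{\{T>\tau\}}\sigma(b_{\tau+1})\big]\ \ge\ \epsilon^{1-1/\gamma}\kappa\sum_{\tau=0}^{L-1}\mathbb E\big[\mathbf 1_{\{T>\tau\}}\tilde u_\tau^{1/\gamma}\big].$$
The time $T$ is independent of $h$, and $\tilde u_\tau^{1/\gamma}\ge\frac12$ when $h_\tau\le1$. By (18) and (21), the last sum is at least $\frac34\cdot\frac12\cdot\frac{\delta L}2$. Since $L\epsilon^{1-1/\gamma}\ge n^{2\rho}/16$, we obtain
$$\mathcal P\ge k\,(c_1n^{2\rho}-1),\qquad c_1=\frac{3\kappa\delta}{256}.\tag{22}$$

*Step 6: the size.* Each block has at most $4^{L+1}$ arcs. On every arc, $1\le\ell_e\le8n\Lambda^L$ and $\epsilon\le|a_e|\le1$. Each $\eta_e$ is a product of at most $2L$ transition probabilities from a fixed finite set. By (14), all resistances lie between $1$ and $e^{O(L)}$. So
$$\sum_e\beta_e\le k\,e^{C_1n^2},\tag{23}$$
where $C_1$ depends only on $\gamma$, and the size obeys the same bound.

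Choose $n=\lfloor(\ln(M/k)/C_1)^{1/2}\rfloor$. If $C_0$ is large enough, then $c_1n^{2\rho}\ge2$, and (22) gives (ii). ∎

## IV. Sharp Order for Steady-State Gas Flow

### A. Uniform Pressure Limits

Let $\Gamma_\gamma(k,M)$ be the supremum of $\mathcal P/\mathcal R$ over networks with uniform limits, at most $k$ active nodes and size at most $M$. The supremum runs over all dispatches that satisfy Condition 2 with $\mathcal R>0$, and over all simultaneously feasible portfolios.

**Theorem 3 (Sharp Order).** *For all integers $k\ge1$ and all $M\ge k$,*
$$\Gamma_\gamma(k,M)=\Theta\Big(k\Big(1+\ln^\rho\frac Mk\Big)\Big),$$
*with constants that depend only on $\gamma$. For $\gamma=2$, this statement and Theorem 2 remain true when the networks are required to consist of identical pipes.*

*Proof.* The upper bound is Theorem 1. For $M\ge C_0k$, the lower bound is Theorem 2. If $C_0\le M<C_0k$, apply Theorem 2 with $k'=\lfloor M/C_0\rfloor$ entries. Since $k/(2C_0)\le k'\le k$, this gives a ratio of order $k$. If $M<C_0$, then $k<C_0$, and a single congested pipe with $\tilde x=x$ gives the ratio $1$.

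Now let $\gamma=2$, so that $\beta_e=\ell_e^2/(\eta_e^2|a_e|)$ in the construction. Each $\ell_e$ is an integer. Each $|a_e|$ equals $j/(16n)$ for an integer $1\le j\le12n$. Let $Q$ be the product of the numerators of the four rational numbers $\theta$, $1-\theta$ and $(1\pm1/\Lambda)/2$. Then $Q^L/\eta_e$ is an integer. Hence
$$D=Q^{2L}\,(12n)!$$
makes every $D\beta_e$ a positive integer, and $\ln D=O(n^2)$.

Replace each arc $e$ by a path of $D\beta_e$ arcs. Keep the flow $\eta_e$ on this path, and interpolate $\lambda$, $u$ and $\tilde u$ linearly. The new data satisfy the hypotheses of Lemma 2, and (14) gives every new pipe the resistance $1/D$.

The flows (15) are unchanged, the new nodes have zero injection, and $\mathcal P$ and $\mathcal R$ keep their values. The graph remains series-parallel. By (23), it has at most $ke^{C_2n^2}$ pipes for a constant $C_2$. Choosing $n$ as before, with $C_2$ in place of $C_1$, completes the proof. ∎

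For one entry, no compressors and at most $m\ge2$ identical gas pipes, the worst ratio is thus $\Theta(\log^{3/4}m)$. The exponent $\rho$ increases to $1$ as $\gamma$ decreases to $1$. Yet for a linear flow law without compressors the feasible set is convex, and the worst ratio is $1$ [2], [3]. Any fixed $\gamma>1$, however close to $1$, already makes the ratio unbounded.

### B. Role of the Common Pressure

The last result shows that the factor $\omega$ in (7) is needed once there are two entries. Let $c_0$ and $C_0$ be the constants of Theorem 2 for identical pipes.

**Theorem 4.** *Let $\gamma=2$, $k\ge2$ and $m\ge C_0k$. There is a network of at most $m$ identical pipes, with $k$ entries and no compressors, that has the following property. For every $\omega>2$, one can choose pressure limits with parameter $\omega$, a market satisfying Theorem 2(i), and a simultaneously feasible portfolio such that*
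$$\mathcal P\ge\frac{c_0}2\,\omega\,k\,\ln^{3/4}\Big(\frac mk\Big)\,\mathcal R.$$

*Proof.* Take the construction with $k-1$ blocks and $M=m$, and declare $t$ an additional entry. Change the labels at $t$ to $u_t=1/\omega$ and $\tilde u_t=0$. Choose $\lambda_t>\lambda_{o_1}$ so that (14) leaves the resistance of the first link unchanged, and subdivide as in Theorem 3.

The pressure range at $t$ becomes $[2-1/\omega,2]$, so the limits have parameter $\omega$. The first link now carries gas toward $o_1$ in both states, which therefore remain admissible. It still contributes at least $-1$ to $\mathcal P$, so (22) holds with $k-1$ blocks. By (16), the rent is now $1/\omega$. The claim follows because $k-1\ge k/2$. ∎

All of these networks allow a common pressure, so their feasible sets are star-shaped by [1]. The pipes stay fixed while $\mathcal P/\mathcal R$ grows without bound. The hypothesis of [1] alone therefore guarantees no positive funding fraction, even when the number of pipes is fixed.

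## V. Conclusions

For steady-state pipeline markets whose pressure ranges share an interval, non-negativity of the rent can be strengthened to a quantitative funding guarantee. Suppose the administrator issues a portfolio only if it passes the simultaneous feasibility test after being scaled up by the factor in (7). Then every issued portfolio is fully funded at every admissible KKT point, whatever the bids turn out to be.

Under uniform limits, no scaling factor of smaller order in $k$ and $M$ works for all networks. Solving the market to global optimality does not help, because the examples have a unique optimum and unique prices. The worst case is governed mainly by the number of places where gas can be injected or compressed. The size of the network enters only through a power of a logarithm.

These are statements about worst-case order. Our constants are not optimized, and the examples are very large and have a wide spread of prices, so they do not predict the shortfall on an existing pipeline. The rent is also measured before compressor costs are paid. Finding the best factor for a given network remains open.

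## References

[1] S. Misra, M. Vuffray, A. Zlotnik, and A. M. Rudkevich, "General revenue adequacy conditions for energy transport networks," arXiv:2605.21620, 2026.

[2] W. W. Hogan, "Contract networks for electric power transmission," *Journal of Regulatory Economics*, vol. 4, 1992.

[3] A. Philpott and G. Pritchard, "Financial transmission rights in convex pool markets," *Operations Research Letters*, vol. 32, 2004.

[4] E. Trieschman and S. Amin, "Structural misalignment in financial transmission rights," arXiv:2604.17586, 2026.

[5] B. C. Lesieutre and I. A. Hiskens, "Convexity of the set of feasible injections and revenue adequacy in FTR markets," *IEEE Transactions on Power Systems*, vol. 20, no. 4, 2005.

[6] A. M. Rudkevich and A. Zlotnik, "Locational marginal pricing of natural gas subject to engineering constraints," in *Proc. 50th Hawaii International Conference on System Sciences*, 2017.

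[7] M. Ndrio, A. Winnicki, and S. Bose, "Pricing economic dispatch with AC power flow via local multipliers and conic relaxation," arXiv:1910.10673.

[8] L. Schewe, M. Schmidt, and J. Thürauf, "Structural properties of feasible bookings in the European entry-exit gas market system," *4OR*, vol. 18, 2020.

[9] M. Gugat, R. Schultz, and M. Schuster, "Convexity and starshapedness of feasible sets in stationary flow networks," *Networks and Heterogeneous Media*, vol. 15, no. 2, 2020.

[10] V. Grimm, J. Grübel, L. Schewe, M. Schmidt, and G. Zöttl, "Nonconvex equilibrium models for gas market analysis: Failure of standard techniques and alternative modeling approaches," *European Journal of Operational Research*, vol. 273, 2019.

[11] J. Heinonen, T. Kilpeläinen, and O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford University Press, 1993.

[12] Q. Gu, L. Hao, X. Huang, and Y. Sun, "A volume-growth criterion for the p-Laplace inequality on weighted graphs," arXiv:2605.10446, 2026.

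[13] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," arXiv:1708.01632, 2017.

[14] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel Journal of Mathematics*, vol. 27, 1977.

[15] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[16] M. Vuffray, S. Misra, and M. Chertkov, "Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows," arXiv:1504.00910, 2015.
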